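# ON THE PREDICTION ACCURACY OF PRS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

A polygenic risk score (PRS) predicts a trait by adding up genotypes weighted by their marginal effect estimates. Zhao and Zou (2019) proved that, for a fully heritable trait with $n$ training samples and $p$ independent SNPs, the squared accuracy of the genome-wide score is asymptotic to $n/(n+p)$ whenever $p=o(n^2)$. Their proof rests on a long enumeration of mixed moments. We give a self-contained proof of about one page, built on a single fourth-moment inequality. It shows that i) the accuracy is within $O(n^{-1/2})$ of $\sqrt{n/(n+p)}$ in mean, for every $p$ and every nonzero effect vector; and ii) four moments suffice in place of eight. The argument also covers scores built on a prespecified set of SNPs, and traits that are not fully heritable.

*Keywords and phrases:* Polygenic risk score, Marginal estimator, Prediction accuracy, Finite-sample bound.

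## 1. Introduction

Genome-wide association studies (GWAS) usually report one marginal effect estimate for each single-nucleotide polymorphism (SNP). The polygenic risk score (Purcell et al., 2009) uses these estimates to predict the trait in new individuals. Every SNP brings its own estimation error into the score, so accuracy falls when the number of SNPs $p$ is large relative to the sample size $n$. Formulas for this loss were derived by Daetwyler, Villanueva and Woolliams (2008) and Dudbridge (2013). Zhao and Zou (2019, Theorem 1) established the formula $n/(n+p)$ as a limit theorem for the squared accuracy observed in a testing sample.

Their proof computes the mean and variance of three quadratic forms, averaging over the training genotypes, testing genotypes and effects at once. The hardest variance involves sums over fourteen indices of products of sixteen random variables, and it requires eighth moments. Later work has widened the model. Zhao and Zhu (2019a) treat two traits under the same moment condition. Zhao and Zhu (2019b) allow correlated SNPs, using random matrix theory with $p$ proportional to $n$ and twelve moments. Fu et al. (2024) obtain Gaussian fluctuations for general $p/n$ under eight moments, using successive conditioning, Berry–Esseen bounds and a martingale central limit theorem.

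Our aim is a simpler proof of the original theorem. The accuracy is a cosine, and it can be found in two steps. First, an independent testing sample nearly preserves the angle between the true and estimated effect vectors, so that sample drops out of the problem. Second, for an effect vector of length one, the estimation error has a negligible component along that vector and squared length close to $p/n$. The Pythagorean theorem then gives the cosine $(1+p/n)^{-1/2}$.

The tools are classical. Separating the diagonal and off-diagonal terms of a squared sample mean is familiar from Bai and Saranadasa (1996) and, in regression, from Zhong and Chen (2011). The orthogonality of the centered off-diagonal terms belongs to the theory of U-statistics (Hoeffding, 1948). The squared length of the marginal estimator was analyzed for Gaussian designs by Dicker (2014) and Verzelen and Gassiat (2018). Closest in technique are Kong and Valiant (2018), who estimate unexplained variance from such off-diagonal terms under the inequality (A.1) below. Our contribution is to reduce the PRS theorem to these elementary steps. We prove each step and use no result from the papers above.

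## 2. Single SNP Analysis

Let $X$ and $Z$ be the $n\times p$ SNP matrices of the training and testing samples. For a fully heritable trait with effect vector $\beta\in\mathbb R^p$, the phenotypes are

$$y=X\beta,\qquad y_z=Z\beta. \tag{1}$$

**Condition 1.** *The entries of $X$ and $Z$ are mutually independent. Each has mean $0$, variance $1$ and fourth moment at most $K$, where $K\ge3$ is a constant. The vector $\beta$, fixed or random, is independent of $(X,Z)$ and is nonzero almost surely.*

Zhao and Zou assume eighth moments and *Gaussian effects*: $\beta_1,\dots,\beta_m$ are i.i.d. $N(0,\sigma_\beta^2)$, the other coordinates vanish, and $m\to\infty$. Their setting is a special case of Condition 1. As in their calculations, standardization refers to population moments, and the moment bound is common to all entries. Some uniformity is necessary: if $X_{ij}=\pm2^{i+j}$ with total probability $4^{-i-j}$ and $X_{ij}=0$ otherwise, then $X=0$ with probability at least $8/9$.

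The vector of marginal estimates and its error are

$$\hat\beta=n^{-1}X^Ty,\qquad e=\hat\beta-\beta .$$

## 3. PRS

Write $\cos(u,v)=u^Tv/(\|u\|\|v\|)$, with the value $0$ if either vector vanishes. For $S\subseteq\{1,\dots,p\}$, let $v_S$ be the vector $v$ with its coordinates outside $S$ set to zero. The score built on $S$ is $Z\hat\beta_S$, and its prediction accuracy is

$$A_P=\cos(Z\beta,\,Z\hat\beta_S).$$

### 3.1. GWAS-PRS

The genome-wide score takes $S=\{1,\dots,p\}$.

**Theorem 1.** *Assume model (1) and Condition 1. For all $n,p\ge1$, GWAS-PRS satisfies*

$$E\left|A_P-\sqrt{\frac n{n+p}}\right|\le\frac{8K}{\sqrt n}. \tag{2}$$

*In particular, when $n\to\infty$ and $p/n^2\to0$,*

$$A_P^2\Big/\Big(\frac n{n+p}\Big)=1+o_p(1). \tag{3}$$

*When $n\to\infty$ and $p=cn^\alpha$, with $c\in(0,\infty)$ and $\alpha\in(0,\infty]$,*

$$A_P^2\ \xrightarrow{\ p\ }\ \begin{cases}1,&0<\alpha<1,\\ 1/(1+c),&\alpha=1,\\ 0,&\alpha>1.\end{cases} \tag{4}$$

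Here $\alpha=\infty$ means that $p$ grows faster than every power of $n$. Statements (3) and (4) together are Theorem 1 of Zhao and Zou. The proof is in Appendix A.

**Remark 1.** The bound (2) places no restriction on the number of causal SNPs. It also gives $A_P^2=O_p(1/n)$ when $p/n^2$ is bounded away from zero, the rate found in the appendix of Zhao and Zou.

**Remark 2.** If $Z$ has $n_z$ rows and $n,n_z\to\infty$, the proof gives

$$A_P=\sqrt{n/(n+p)}\,\{1+O_p(n^{-1/2})\}+O_p(n_z^{-1/2}).$$

Hence (3) holds when $p/(nn_z)\to0$, as in their Proposition S3.

### 3.2. PRS with selected SNPs

The same argument applies to part of the genome.

**Theorem 2.** *Assume model (1) and Condition 1. Let $S$ be a nonrandom set of $q\ge1$ SNPs, and put $\rho=\|\beta_S\|^2/\|\beta\|^2$. Then*

$$E\left|A_P-\frac{\rho}{\sqrt{\rho+q/n}}\right|\le\frac{11K}{\sqrt n}. \tag{5}$$

*Suppose also that the effects are Gaussian, that $S$ contains $q_1$ of the $m$ causal SNPs, and that $n,q_1\to\infty$. Put $\lambda=m^2q/(n^2q_1^2)$. If $\lambda\to0$, then*

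$$A_P^2\Big/\Big(\frac{nq_1^2}{nmq_1+qm^2}\Big)=1+o_p(1). \tag{6}$$

*Along any subsequence on which $\lambda$ is bounded away from zero, $A_P^2=O_p(1/n)$.*

The proof is in Appendix A.

**Remark 3.** Environmental noise acts as one more SNP that is left out of the score. Add to each phenotype in both samples an independent error with mean zero, variance $\sigma^2>0$ and fourth moment at most $K\sigma^4$. Append the errors divided by $\sigma$ to $X$ and $Z$ as an extra column with effect $\sigma$, and take $S=\{1,\dots,p\}$. Then $\rho$ is the heritability $h^2=\|\beta\|^2/(\|\beta\|^2+\sigma^2)$, and (5) becomes

$$E\left|A_P-\sqrt{\frac{nh^2}{n+p/h^2}}\right|\le\frac{11K}{\sqrt n}.$$

When $h^2$ tends in probability to a positive constant and $p/n^2\to0$, this proves Remark 3 of Zhao and Zou.

**Remark 4.** The last two assertions of Theorem 2 correspond to Theorem 2 of Zhao and Zou. They describe the selected set as $\{j:|\hat\beta_j|>c\}$, but their moment calculations treat it as nonrandom. The distinction matters: Appendix B shows that (6) can fail when the same training data supply both the selection and the weights. Theorem 1 involves no selection and is unaffected.

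## 4. Discussion

Three choices remove the enumeration from the original proof. Conditioning on $(X,\beta)$ means that training and testing genotypes never enter the same moment expansion. Centering each individual's contribution to $\hat\beta$ makes the off-diagonal terms orthogonal, so no index patterns have to be counted. Bounding the diagonal terms in absolute mean, instead of in variance, avoids eighth moments. One inequality then covers all growth rates of $p$, which the original proof treats in two separate regimes.

The argument identifies the limit and bounds the error. For the distribution of that error, and for correlated SNPs, see Fu et al. (2024).

## APPENDIX A: PROOF

Put $\delta=K/\sqrt n$. If $x^T$ is a row of $X$ or $Z$ and $u$ is fixed, then

$$E(u^Tx)^4=\sum_ju_j^4\,Ex_j^4+3\sum_{j\ne k}u_j^2u_k^2\le K\|u\|^4 .$$

By the Cauchy–Schwarz inequality, for fixed $u$ and $v$,

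$$E\{(u^Tx)^2(v^Tx)^2\}\le K\|u\|^2\|v\|^2. \tag{A.1}$$

**Proposition A1.** *Under Condition 1, for fixed $u,v\in\mathbb R^p$ and for $W=X$ or $W=Z$,*

$$E\,|n^{-1}(Wu)^T(Wv)-u^Tv|\le\delta\|u\|\|v\|, \tag{A.2}$$

$$E\,|\cos(Wu,Wv)-\cos(u,v)|\le3\delta. \tag{A.3}$$

*Proof.* The quantity $N=n^{-1}(Wu)^T(Wv)$ is an average of $n$ independent variables with mean $u^Tv$. By (A.1), its variance is at most $K\|u\|^2\|v\|^2/n$. Since $\sqrt K\le K$, this gives (A.2).

For (A.3), the case of a zero vector is trivial, so let $\|u\|=\|v\|=1$. With $D=\|Wu\|\|Wv\|/n$,

$$\cos(Wu,Wv)-u^Tv=(1-D)\cos(Wu,Wv)+(N-u^Tv).$$

The number $D$ lies between $\|Wu\|^2/n$ and $\|Wv\|^2/n$, so $E|1-D|\le2\delta$ by (A.2). The last term contributes at most $\delta$. ∎

Theorem 1 uses the next proposition only with $S=\{1,\dots,p\}$.

**Proposition A2.** *Under model (1) and Condition 1, let $\beta$ be a fixed unit vector and $S$ a fixed set of size $q\ge1$. Then*

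$$E\,\big|\|e_S\|^2-q/n\big|\le\big(q/n+4\sqrt{q/n}\big)\,\delta. \tag{A.4}$$

*Proof.* Let $\xi_i^T$ be the $i$th row of $X$ with its coordinates outside $S$ set to zero. The vectors $w_i=y_i\xi_i-\beta_S$ are independent with mean zero, and $ne_S=\sum_iw_i$. Therefore

$$n^2\|e_S\|^2-nq=q(\|y\|^2-n)+\sum_i(\|w_i\|^2-qy_i^2)+2\sum_{i<j}w_i^Tw_j .$$

The first term has absolute mean at most $nq\delta$, by (A.2).

In the second term,

$$\|w_i\|^2-qy_i^2=y_i^2(\|\xi_i\|^2-q)-2y_i\,\beta_S^T\xi_i+\|\beta_S\|^2 .$$

We have $Ey_i^4\le K$ by (A.1), and $E(\|\xi_i\|^2-q)^2\le Kq$ by independence of the entries. By Cauchy–Schwarz, each summand has absolute mean at most $K\sqrt q+2+1\le2K\sqrt q$. The second term thus contributes at most $2nK\sqrt q$.

For the third term, (A.1) gives $E(v^Tw_i)^2=\operatorname{Var}(y_i\,v^T\xi_i)\le K\|v\|^2$ for every fixed $v$. Apply this conditionally with $v=w_j$, and then to the $q$ coordinate vectors indexed by $S$:

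$$E(w_i^Tw_j)^2\le K\,E\|w_j\|^2\le K^2q\qquad(i\ne j).$$

The variables $w_i^Tw_j$, $i<j$, are orthogonal, because in the product of two distinct ones some centered vector $w_k$ occurs exactly once. The third term therefore has absolute mean at most $2\{\binom n2K^2q\}^{1/2}\le2nK\sqrt q$.

Adding the three bounds and dividing by $n^2$ gives (A.4). ∎

**Proof of Theorem 1.** Rescaling $\beta$ does not change $A_P$. After conditioning on $\beta$, it suffices to prove (2) for a fixed unit vector. Put $\gamma=p/n$, $\tau=\sqrt{1+\gamma}$ and $C=\cos(\beta,\hat\beta)$. Since $\|\hat\beta\|^2=1+2\beta^Te+\|e\|^2$, the bounds (A.2) and (A.4) give

$$E|\beta^Te|\le\delta,\qquad E\,\big|\|\hat\beta\|^2-\tau^2\big|\le(2+\gamma+4\sqrt\gamma)\,\delta\le4\tau^2\delta. \tag{A.5}$$

From $\|\hat\beta\|\,C=1+\beta^Te$ we obtain

$$|\tau C-1|=\big|(\tau-\|\hat\beta\|)C+\beta^Te\big|\le\frac{\big|\tau^2-\|\hat\beta\|^2\big|}{\tau}+|\beta^Te| .$$

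Hence $E|C-1/\tau|\le4\delta+\delta/\tau\le5\delta$. Applying (A.3) to $Z$, conditionally on $X$, gives $E|A_P-C|\le3\delta$. This proves (2).

Multiplying (2) by $\tau$ gives $E|\tau A_P-1|\le8K(1/n+p/n^2)^{1/2}$, which implies (3). Finally, (2) gives $A_P^2=n/(n+p)+o_p(1)$ for every sequence $p$, which implies (4). ∎

For Remark 2, note that (A.5) gives $\tau C=(1+\beta^Te)\,\tau/\|\hat\beta\|=1+O_p(n^{-1/2})$, while (A.3) for a matrix with $n_z$ rows gives $E|A_P-C|\le3K/\sqrt{n_z}$.

**Proof of Theorem 2.** To prove (5), again let $\beta$ be a fixed unit vector. Now put $\tau=\sqrt{\rho+q/n}$ and $C=\cos(\beta,\hat\beta_S)$, so that $|C|\le\sqrt\rho\le\min(1,\tau)$. Since $\|\hat\beta_S\|^2=\rho+2\beta_S^Te+\|e_S\|^2$, the bounds (A.2) and (A.4) give

$$E|\beta_S^Te|\le\tau\delta,\qquad E\,\big|\|\hat\beta_S\|^2-\tau^2\big|\le(6\tau+\tau^2)\,\delta .$$

The identity $\tau C-\rho=(\tau-\|\hat\beta_S\|)C+\beta_S^Te$ then yields

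$$E|C-\rho/\tau|\le\min(1,\tau)\,(6/\tau+1)\,\delta+\delta\le8\delta .$$

Together with (A.3), this proves (5).

For Gaussian effects, the law of large numbers gives $\rho=(q_1/m)\{1+o_p(1)\}$. Put $b=\{nq_1^2/(nmq_1+qm^2)\}^{1/2}$. Then (5) and direct substitution give

$$A_P=b\{1+o_p(1)\}+O_p(n^{-1/2}),\qquad \frac1{nb^2}=\lambda+\sqrt{\lambda/q}.$$

If $\lambda\to0$, then $n^{-1/2}=o(b)$ and (6) follows. If $\lambda$ is bounded away from zero, then $b=O(n^{-1/2})$ and $A_P^2=O_p(1/n)$. ∎

## APPENDIX B: SELECTION ON THE TRAINING DATA

This example supports Remark 4 and is not needed for either theorem. It reflects the known fact that selected SNPs have larger effects than average; compare the truncated normal calculations of Dudbridge (2013).

Let $X$ and $Z$ have standard normal entries, and take Gaussian effects with $\sigma_\beta=1$, $m=n$ and $p=2n$. Select $S=\{j:|\hat\beta_j|>3\}$. Put $u=\beta/\|\beta\|$ and $s=\|Xu\|^2/n$. Given $\beta$, the vector $Xu$ is independent of $X(I-uu^T)$. Without changing the law of $(\beta,\hat\beta)$, we may therefore write

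$$\hat\beta=s\beta+(s\|\beta\|^2/n)^{1/2}\{g-(u^Tg)u\},$$

where $g\sim N(0,I_p)$ is independent of $(\beta,s)$. All limits below are in probability. Since $s\to1$, $\|\beta\|^2/n\to1$ and $u^Tg\sim N(0,1)$, we have $\|\hat\beta-\beta-g\|^2/n\to0$.

Let $B$ and $G$ be independent standard normal variables, and put $T=B+G$. The empirical laws of the pairs $(\beta_j,\hat\beta_j)$ over $j\le n$ and over $j>n$ converge, together with their second moments, to the laws of $(B,T)$ and $(0,G)$. Neither $T$ nor $G$ has an atom at $\pm3$. Define

$$\kappa=\Pr(|T|>3),\qquad M=E(T^2;|T|>3),\qquad M_0=E(G^2;|G|>3).$$

Using $E(B\mid T)=T/2$, we obtain

$$q_1/n\to\kappa>0,\qquad \beta^T\hat\beta_S/n\to M/2,\qquad \|\hat\beta_S\|^2/n\to M+M_0 .$$

Also $(q-q_1)/n\to\Pr(|G|>3)>0$. Thus the numbers of selected causal and null SNPs both diverge, and $\lambda=q/q_1^2\to0$.

We have $M\ge9\kappa$, and $M_0\le M/2$ because $T$ has the law of $\sqrt2\,G$. By (A.3), applied conditionally on $(X,\beta)$,

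$$A_P^2\to\frac{M^2}{4(M+M_0)}\ge\frac M6\ge\frac{3\kappa}2 .$$

The denominator in (6) is at most $q_1/m$, which tends to $\kappa$. Hence (6) fails for this data-dependent set.
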